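# How Evenly Can Several Reference Planes Represent the Nondominated Set of a Multiobjective Linear Program?

Claude

*Autonomous unpublished manuscript*

Abstract- **The revised normal boundary intersection method of Shao and Ehrgott carries points from one reference plane to the nondominated set of a linear program with $p$ objectives. It stretches their distances by factors between $1$ and $\sqrt p$. We determine how far this distortion can be reduced with $k$ planes, when each maximal nondominated face is assigned whole to one plane and distances are compared within each plane. The maps may be nonlinear and may depend on the problem. With $p$ planes the optimal worst-case distortion is $(1+o(1))(p/4)^{1/4}$. With $p^\gamma$ planes, $\gamma>1$, its leading constant is a step function of $\gamma$ that drops only at $\gamma=3/2,2,5/2,\dots$. Bounded distortion requires exponentially many planes. Explicit orthogonal projections attain these bounds.**

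## 1 Introduction

A multiobjective linear program (MOLP) with $p\ge2$ objectives usually has infinitely many nondominated points, and a decision maker can inspect only finitely many. A common remedy is to lay out a regular pattern on a flat reference plane and transfer it to the nondominated set. How even the result is depends on how much the transfer distorts distances.

Shao and Ehrgott [20] show that in their revised normal boundary intersection (NBI) method, reference points at distance $ds$ give nondominated points at distance between $ds$ and $\sqrt p\,ds$. They note that this range widens as $p$ grows. The loss comes from faces that are steep relative to the reference plane. One can therefore try to use several planes and assign each face to a suitable one. One can also replace parallel rays by nonlinear maps fitted to the problem.

We determine what these two changes achieve together. Let $\Delta(p,k)$ be the least distortion that can be guaranteed on each of $k$ planes when faces are assigned whole. For fixed $\gamma$ and $p\to\infty$ we prove

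$$\Delta(p,\lfloor p^\gamma\rfloor)=(1+o(1))\Big(\frac{p}{4s}\Big)^{1/4},\qquad
s=\begin{cases}p^{\gamma-1},&0<\gamma\le1,\\ \lfloor2\gamma\rfloor-1,&\gamma>1,\ 2\gamma\notin\mathbb Z.\end{cases}$$

Thus $p$ planes lower the exponent from $1/2$ to $1/4$, while going on to $p^{1.49}$ planes gains nothing to first order. We also find the order of $\Delta(p,k)$ for every $k\ge p$.

Sections 2 and 3 define distortion, discuss earlier work and analyse a single plane. Section 4 constructs the planes and then an MOLP on which nonlinear maps do essentially no better. It ends with a weaker lower bound that allows faces to be cut. Section 5 evaluates the guarantees for specific $p$.

## 2 Distortion of Representations

Norms without a subscript are Euclidean. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_T$ for the indicator vector of a set $T$ of coordinates.

**Definition 1.** Let $Z\subset\mathbb R^p$ and $D\ge1$. A map $f:Z\to\mathbb R^{p-1}$ is a *chart of distortion at most $D$* if, after multiplication by a positive constant,

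$$\|f(y)-f(y')\|\le\|y-y'\|\le D\,\|f(y)-f(y')\|\qquad(y,y'\in Z).\tag{1}$$

We always scale charts so that (1) holds, and regard $f(y)$ as the reference point of $y$.

**Definition 2.** A *$k$-atlas of distortion at most $D$* for sets $F_1,\dots,F_L\subset\mathbb R^p$ is a partition of these sets into $k$ classes, possibly empty, together with a chart of distortion at most $D$ on the union of each class.

Condition (1) concerns all pairs of points in one chart and says nothing about pairs from different charts. Distortion measures how faithfully a pattern is transferred. It differs from the ratio of Sayin's coverage error to the uniformity level [19], which is at most one for any maximal separated subset.

Lower bounds for atlases also hold for sufficiently fine discrete representations. To see this we use Kirszbraun's theorem [12]: a 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space.

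Suppose that for every $\epsilon>0$ there are a partition and finite sets $R_1,\dots,R_k$, with charts of distortion at most $D$, such that the union of class $j$ lies within distance $\epsilon$ of $R_j$. Along some sequence $\epsilon\to0$ the partition is constant. Extend the charts to $\mathbb R^p$ and subtract their values at $0$. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly. The limits satisfy (1) on the unions, so they form a $k$-atlas of distortion at most $D$.

## 3 Existing Methods

### 3.1 Preliminaries

An MOLP is a problem $\min\{Cx:x\in X\}$, where $C$ has $p$ rows and $X$ is a nonempty polytope. Let $Y=CX$ and let $Y_N$ be its nondominated set. The nondominated faces are the sets $Y^*(n)=\operatorname{argmin}\{\langle n,y\rangle:y\in Y\}$, where $n$ is a unit vector with positive entries. Their union is $Y_N$ [9].

**Definition 3.** For an MOLP, take the infimum of the distortions of the $k$-atlases for its maximal nondominated faces. $\Delta(p,k)$ is the supremum of this number over all MOLPs with $p$ objectives.

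We need two further standard results. The Borsuk–Ulam theorem [13] says that a continuous map from the boundary of an origin-symmetric $p$-dimensional convex body to $\mathbb R^{p-1}$ takes equal values at some pair $v,-v$. Bennett's inequality [4] implies that for independent $X_i\in[0,a]$ with $\sum\mathbb EX_i^2\le V$, and for $d>0$,

$$\Pr\Big(\sum X_i\ge\sum\mathbb EX_i+d\Big)\le\Big(\frac{eV}{ad}\Big)^{d/a}.\tag{2}$$

### 3.2 Survey of Existing Results

Das and Dennis [7] send parallel rays from the convex hull of the individual minima. Benson and Sayin [5] send rays from one point towards a larger simplex. Shao and Ehrgott [20, 21] combine the parallel rays with the larger simplex, and their analysis gives the factor $\sqrt p$. Eichfelder [10] adapts scalarization parameters to improve the spacing, and Messac and Montaque [15] enlarge the reference region of the normal constraint method.

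Optimal single charts of two-dimensional surfaces are studied by Milnor [16], Bonk and Lang [6] and Petrunin [17]. Matoušek and Sidiropoulos [14] combine Lipschitz extension with topology to bound distortion, and Dibble [8] uses a set-valued Borsuk–Ulam theorem for maps from spheres. Section 3.4 uses arguments of this kind.

The closest precedent for the exponent $1/4$ comes from robust optimization. Ben-Tal, El Housni and Goyal [3] show that the nonnegative part of the unit ball is dominated by $p^{1/4}$ times the simplex spanned by the coordinate vectors and $\mathbf 1/\sqrt p$. In the notation of Section 4 this says $\sigma(p,p+1)\ge p^{-1/4}$. They also give a lower bound against polynomially many dominating points for a related budgeted set. We improve their constant by an asymptotic factor $\sqrt2$ and prove the new constant optimal. We know of no earlier lower bound for several nonlinear charts of a nondominated set.

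### 3.3 The Revised NBI Method

Given a unit direction $u$ and a reference point $w\in u^\perp$, the method solves

$$\min\{t:w+tu\in Y\}\tag{3}$$

and keeps the resulting point if it is nondominated. Up to a translation of the plane, this is the subproblem of [20], where $u=\mathbf 1/\sqrt p$.

The angle calculation of [20] extends to any direction. Let $Z$ be a union of faces $Y^*(n)$ with $\langle n,u\rangle\ge c>0$. Each point of $Z$ is obtained from (3) at its orthogonal projection onto $u^\perp$.

Take distinct points $y\in Y^*(n)$ and $y'\in Y^*(n')$ of these faces and put $d=y'-y$. Since $\langle n,d\rangle\ge0\ge\langle n',d\rangle$, some convex combination $\bar n$ of $n$ and $n'$ is orthogonal to $d$. We have $\|\bar n\|\le1$ and $\langle\bar n,u\rangle\ge c$, so Bessel's inequality gives $\langle u,d\rangle^2\le(1-c^2)\|d\|^2$. Hence projection onto $u^\perp$ is a chart of $Z$ with distortion at most $1/c$.

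### 3.4 The Limitation of a Single Chart

For a finite nonempty set $A$ of positive unit vectors, let

$$K(A)=\{y:\langle n,y\rangle\ge0\text{ for all }n\in A\},\qquad \rho(A)=\max_{\|u\|=1}\min_{n\in A}\langle n,u\rangle .$$

By separation, $\rho(A)$ is the distance from $0$ to $\operatorname{conv}A$. Write $K=K(A)$ and $\rho=\rho(A)$. We show that near the apex of $K$ no chart beats the best projection.

Let $f$ be a chart of distortion at most $D$ on a neighbourhood of $0$ in $\partial K$, with $f(0)=0$. We may assume $\rho<1$, since otherwise $D\ge1/\rho$ is trivial.

**A Sphere of Test Points.** For $w\perp\mathbf 1$ let $\Phi(w)$ be the unique point of $\partial K$ on the line $w+\mathbb R\mathbf 1$. It depends continuously on $w$. On the boundary $\Sigma$ of the cylinder $\{(w,t):w\perp\mathbf 1,\ \|w\|\le1,\ |t|\le1\}$ define

$$\psi(w,t)=(1+t)\big(\Phi(w)+(1-\|w\|)\mathbf 1\big)\in K .$$

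Replacing $f(y)$ by $cf(y/c)$ for large $c$, we may assume that the chart contains all points of $\partial K$ of norm at most $\max_\Sigma\|\psi\|$. Extend $f$ to $\mathbb R^p$ by Kirszbraun's theorem.

**Averaging over Nearest Facets.** For $z\in K$ put $\mu(z)=\min_{n\in A}\langle n,z\rangle$ and $z_n=z-\mu(z)n$. Fix $\tau>0$. Let the weights $\lambda_n(z)$ sum to one and be proportional to $\max\{0,\tau+\mu(z)-\langle n,z\rangle\}$. Then

$$G(z)=\sum_{n\in A}\lambda_n(z)f(z_n)$$

is continuous on $K$ and equals $f$ on $\partial K$.

By the Borsuk–Ulam theorem, $G(\psi(w,t))=G(\psi(-w,-t))$ for some $(w,t)\in\Sigma$. If $\|w\|=1$, both test points lie in $\partial K$ and their difference projects to $2w\ne0$ in $\mathbf 1^\perp$. This contradicts (1). So we may assume $t=1$, and then $G(\psi(w,1))=G(0)=0$.

The points $\psi(w,1)$ form a compact set that avoids $0$. Letting $\tau\to0$ along a subsequence, we obtain $z\in K\setminus\{0\}$ and convex weights $\lambda_n$ with

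$$\sum\lambda_nf(z_n)=0,\qquad \langle n,z\rangle=\mu:=\mu(z)\ \text{ whenever }\lambda_n>0 .$$

**Comparing Distances.** If $\lambda_n>0$, then $z_n\in\partial K$ and $\|z_n\|^2=\|z\|^2-\mu^2$. This number is positive because $\mu\le\rho\|z\|$. The vector $\bar n=\sum\lambda_nn$ satisfies $\langle\bar n,z\rangle=\mu$, so $\|\bar n\|\ge\mu/\|z\|$. By (1),

$$\begin{aligned}
\frac{\|z\|^2-\mu^2}{D^2}&\le\sum_n\lambda_n\|f(z_n)\|^2=\frac12\sum_{n,n'}\lambda_n\lambda_{n'}\|f(z_n)-f(z_{n'})\|^2\\
&\le\frac{\mu^2}2\sum_{n,n'}\lambda_n\lambda_{n'}\|n-n'\|^2=\mu^2(1-\|\bar n\|^2)\le\rho^2(\|z\|^2-\mu^2).
\end{aligned}$$

This proves the following tool.

**Lemma 4.** *Every chart of a neighbourhood of $0$ in $\partial K(A)$ has distortion at least $1/\rho(A)$.*

Each such cone gives an MOLP. Take $C=I$ and

$$X=Y=K(A)\cap\{y:y\le\mathbf 1\}.\tag{4}$$

This set is compact because the vectors in $A$ are positive. Its points on $\partial K(A)$ minimize a positive weighted sum, and its other points can be improved in direction $-\mathbf 1$. Hence $Y_N=Y\cap\partial K(A)$. If $A$ tends to the set of coordinate vectors, then $\rho(A)\to1/\sqrt p$. So $\Delta(p,1)=\sqrt p$, and any improvement needs more planes.

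## 4 The Revised NBI Method with Several Planes

Define

$$\sigma(p,k)=\max_{u^1,\dots,u^k}\ \min_{n\ge0,\ \|n\|=1}\ \max_j\,\langle u^j,n\rangle,$$

where the $u^j$ are unit vectors in $\mathbb R^p$. Taking absolute values of their entries, we may assume $u^j\ge0$. Assign each maximal nondominated face $Y^*(n)$ to a direction that maximizes $\langle u^j,n\rangle$. Section 3.3 then gives

$$\Delta(p,k)\le1/\sigma(p,k).\tag{5}$$

We first construct directions and show that they are optimal. We then show that (5) is nearly an equality. Below, $n\ge0$ is an arbitrary unit vector, and directions are normalized before use.

**At Most $p$ Planes.** Split the coordinates into $k$ blocks of size at most $b=\lceil p/k\rceil$. For each block $B$ use the direction $\mathbf 1+c\mathbf 1_B$, where $c=\sqrt{p/b}$. Its squared norm is at most $2p+2\sqrt{pb}$. If $B$ contains a largest entry of $n$, then

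$$\langle\mathbf 1+c\mathbf 1_B,n\rangle\ge\|n\|_1+c\|n\|_\infty\ge2\sqrt{c\|n\|_1\|n\|_\infty}\ge2\sqrt c .$$

Therefore

$$\frac1{\sigma(p,k)}\le\sqrt{\frac{b+\sqrt{pb}}2}.\tag{6}$$

For $k=1$ this recovers the direction and the bound of [20].

**Polynomially Many Planes.** Fix an integer $t\ge1$ and let $p\to\infty$. We use a block construction of Turán type. Split the coordinates into $g=\lfloor\sqrt p/\ln p\rfloor$ blocks of size at most $\lceil p/g\rceil$. Take the $p$ coordinate vectors and all vectors $\mathbf 1+\sqrt{p/t}\,\mathbf 1_T$, where $T$ is a $t$-element subset of one block. There are at most $p+g\lceil p/g\rceil^t=p^{(t+1)/2+o(1)}$ directions.

If $\|n\|_\infty\ge(4t/p)^{1/4}$, a coordinate vector has at least this inner product with $n$. Otherwise let $a$ be the $gt$-th largest entry of $n$. From $1\le gt\|n\|_\infty^2+a\|n\|_1$ we get $a\|n\|_1\ge1-o(1)$. Some block contains a set $T$ of $t$ entries that are at least $a$, so

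$$\langle\mathbf 1+\sqrt{p/t}\,\mathbf 1_T,n\rangle\ge\|n\|_1+\sqrt{pt}\,a\ge(2-o(1))(pt)^{1/4}.$$

This direction has norm $(1+o(1))\sqrt{2p}$. Hence, for fixed $\gamma>(t+1)/2$,

$$\sigma(p,\lfloor p^\gamma\rfloor)\ge(1-o(1))(4t/p)^{1/4}.\tag{7}$$

**Any Number $k\ge p$ of Planes.** Let $r=r(p,k)$ be the largest integer in $[1,p]$ with $(ep/r)^r\le ek$, and put $x=ep/r\ge e$. We claim

$$\sigma(p,k)\ge\tfrac15(r/p)^{1/4}.\tag{8}$$

For $r<8$ this follows from (6) with $b=1$. Otherwise put $t=\lfloor r/8\rfloor\ge r/16$. In each $t$-dimensional coordinate subspace take a maximal set of unit vectors with mutual distances above $1$. It has at most $3^t$ elements by volume comparison, and every unit vector of the subspace has inner product at least $1/2$ with one of them. Add the direction $\mathbf 1$. The number of directions is at most

$$1+(3ep/t)^t\le1+(24x)^{r/8}\le2x^{5r/8}\le2e^{-3}x^r\le k .$$

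Let $M$ be the largest inner product of $n$ with a direction, and let $\alpha$ be the norm of the $t$ largest entries of $n$. Then $\alpha\le2M$ and $\|n\|_1\le\sqrt p\,M$. Thus $1\le\alpha^2+\alpha\|n\|_1/\sqrt t\le6M^2\sqrt{p/t}$, which gives (8).

### 4.1 Analysis of the Directions

Given unit vectors $u^1,\dots,u^k\ge0$ in $\mathbb R^q$, we seek a nonnegative vector that makes a large angle with all of them. We use random choice followed by deletion [1]. Let $q,k\to\infty$ in one of two regimes.

- **(A)** $k\le q$. Put $t=1$ and $s=k/q$.
- **(B)** $k=o(q^{(t+2)/2})$ for a fixed integer $t\ge1$. Put $s=t$.

In both regimes $\omega=\sqrt{sq}$ tends to infinity and $k=o(\omega^{t+2})$. Fix $\delta\in(0,1)$ and put $\epsilon=\delta^2/(t+2)$. Implied constants depend only on $\delta$ and $t$, and all estimates are uniform in the $u^j$.

**The Random Vector.** Let $H_j=\{i:u^j_i>\epsilon\sqrt s\}$, so that $|H_j|\le1/(\epsilon^2s)$. Let $h_j$ and $\ell_j$ be the norms of $u^j$ on and off $H_j$. Then $h_j+\ell_j\le\sqrt2$.

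In regime (A), let $\beta_i$ be the maximum of $\delta\sqrt s$ and all ratios $u_i^j/h_j$ with $i\in H_j$. In regime (B), let $\beta_i=\sqrt t$. In both regimes

$$\beta_i\ge\delta\sqrt s,\qquad\sum_i\beta_i^2\le(1+\delta^2)sq,\qquad\sum_{i\in T}\frac{u_i^j}{\beta_i}\le h_j\quad(T\subset H_j,\ |T|\le t).\tag{9}$$

In (A) the middle inequality holds because each $j$ contributes at most $1$ to the sum. In (B) the last inequality is Cauchy–Schwarz.

By (9), the set $J=\{i:\beta_i^2\le2s/\delta\}$ has at least $(1-\delta)q$ elements. Independently for $i\in J$, let $v_i=1/\beta_i$ with probability $\beta_i/\sqrt q$, and $v_i=0$ otherwise. These probabilities are at most one for large $q$. Put $v_i=0$ for $i\notin J$.

**Its Norm.** By convexity and (9),

$$\mathbb E\|v\|^2=\frac1{\sqrt q}\sum_{i\in J}\frac1{\beta_i}\ge\frac{|J|^{3/2}}{\sqrt q\,(\sum_i\beta_i^2)^{1/2}}\ge(1-\delta)^2\frac\omega s .$$

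Since $v_i^2\le1/(\delta^2s)$, the variance of $\|v\|^2$ is $O(1/\omega)$ times its squared mean. So $\|v\|^2\ge((1-\delta)^2-o(1))\,\omega/s$ with probability $1-o(1)$.

**Small Entries.** For $i\notin H_j$ the variables $u_i^jv_i$ lie in $[0,\delta/(t+2)]$. Their means sum to at most $q^{-1/2}\sum_{i\notin H_j}u_i^j\le\ell_j$. Their second moments sum to at most $1/(\delta\omega)$. By (2), their sum exceeds $\ell_j+\delta$ with probability $O(\omega^{-(t+2)})$. With probability $1-o(1)$ this happens for no $j$.

**Large Entries.** The expected number of nonzero entries of $v$ in $H_j$ is at most $|H_j|\sqrt{2s/(\delta q)}=O(1/\omega)$. Consider the pairs $(j,T)$ with $T\subset H_j\cap\operatorname{supp}v$ and $|T|=t+1$. Their expected number is $O(k\omega^{-(t+1)})=o(\omega)$, so their number is $o(\omega)$ with probability $1-o(1)$.

Fix an outcome with all three properties, and set one entry of each such $T$ to zero. This lowers $\|v\|^2$ by $o(\omega/s)$ and leaves at most $t$ nonzero entries in each $H_j$. By (9),

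$$\langle u^j,v\rangle\le h_j+\ell_j+\delta\le\sqrt2+\delta\qquad\text{for all }j.$$

Since $\omega/s=\sqrt{q/s}$ and $\delta$ is arbitrary, normalizing $v$ proves the next statement.

**Lemma 5.** *In regimes (A) and (B), $\sigma(q,k)\le(1+o(1))(4s/q)^{1/4}$.*

**Larger $k$.** Let $k\ge p$ and $p/2\le q\le p$, with $r=r(p,k)$ and $x=ep/r$ as before. We claim

$$\sigma(q,k)\le49(r/p)^{1/4}.\tag{10}$$

Put $\theta=16\sqrt{r/p}$. If $\theta>1$, the claim is trivial. Otherwise $r<p$, and maximality of $r$ gives $k<x^{2r}$. Put each coordinate into a set $S$ independently with probability $\theta$. Then $\mathbb E|S|\ge8\sqrt{rp}\ge8$, so $|S|\ge4\sqrt{rp}$ with probability at least $1/2$ by Chebyshev's inequality.

The entries of $u^j$ above $1/\sqrt r$ sum to at most $\sqrt r$. The other entries contribute at most $16\sqrt r$ to $\langle u^j,\mathbf 1_S\rangle$ in expectation. By (2) with $a=1/\sqrt r$ and $V=\theta$, they contribute more than $96\sqrt r$ with probability at most $(e\theta/80)^{80r}\le x^{-40r}$. Since $kx^{-40r}<1/2$, some $S$ has $|S|\ge4\sqrt{rp}$ and $\langle u^j,\mathbf 1_S\rangle\le97\sqrt r$ for all $j$. This proves (10).

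### 4.2 An Example That Defeats Nonlinear Charts

Lemma 4 applies only when all facets around a point belong to one chart, and an atlas can try to avoid this. We build an MOLP in which every small set of facets meets at a point that lies on no other facet. The device is the moment curve used for neighbourly polytopes [11]. We scale it down so that it barely changes the normals.

**The Problem.** Let $q,m\ge1$ be integers with $q+2m+1\le p$, and let $\delta>0$. Choose positive unit vectors $a^1,\dots,a^L\in\mathbb R^q$ such that every nonnegative unit vector is within distance $\delta$ of one of them. Let $n^l$ be the normalization of

$$(a^l,\ \eta,\ \eta l,\ \eta l^2,\ \dots,\ \eta l^{\,p-q-1})\in\mathbb R^p,$$

where $\eta>0$ is so small that $\|n^l-(a^l,0)\|\le\delta$ for all $l$. Consider the MOLP (4) with $A=\{n^1,\dots,n^L\}$, and put $F_l=\{y\in Y:\langle n^l,y\rangle=0\}$.

**Its Faces.** Let $I\subset\{1,\dots,L\}$ with $1\le|I|\le m$. The polynomial $\prod_{i\in I}(\xi-i)^2$ has degree at most $p-q-1$. Let $y^I$ have zeros in its first $q$ coordinates and the coefficients of this polynomial, in order of increasing degree, in the others. Scale it by a positive constant so that $y^I<\mathbf 1$.

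Then $\langle n^l,y^I\rangle$ is zero for $l\in I$ and positive for $l\notin I$. So near $y^I$,

$$\bigcup_{l\in I}F_l\quad\text{coincides with}\quad y^I+\partial K(\{n^l:l\in I\}).\tag{11}$$

Taking $|I|=1$ shows that each $F_l$ has dimension $p-1$. These are exactly the maximal nondominated faces.

**A Bad Corner.** Take any $k$-atlas of distortion at most $D$, with index classes $T_1,\dots,T_k$, and write $\sigma=\sigma(q,k)$. Some nonempty class satisfies

$$\rho(\{a^l:l\in T_j\})\le\sigma+\delta .$$

Otherwise take the maximizing direction of each nonempty class. Every nonnegative unit vector would have inner product greater than $\sigma$ with one of these at most $k$ directions, contrary to the definition of $\sigma$.

Thus some probability distribution on $\{a^l:l\in T_j\}$ has a mean of norm at most $\sigma+\delta$. Following Maurey's sampling argument [18], draw $m$ independent vectors from it. The expected squared norm of their average is at most $(\sigma+\delta)^2+1/m$. Hence some $I\subset T_j$ with $1\le|I|\le m$ satisfies

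$$\rho(\{n^l:l\in I\})\le\sqrt{(\sigma+\delta)^2+1/m}+\delta .$$

All faces in (11) belong to chart $j$. By Lemma 4, $D$ is at least the reciprocal of the right side. Letting $\delta\to0$ and recalling (5), we obtain the following.

**Theorem 6.** *If $q,m\ge1$ and $q+2m+1\le p$, then for every $k$*

$$\Big(\sigma(q,k)^2+\frac1m\Big)^{-1/2}\le\Delta(p,k)\le\frac1{\sigma(p,k)} .$$

*The lower bound holds already for MOLPs whose maximal nondominated faces all have dimension $p-1$.*

The examples therefore satisfy the hypothesis of Theorem 8 in [20]. We place no bound on their number of constraints.

### 4.3 The Optimal Distortion

Let $k=\lfloor p^\gamma\rfloor$, with $\gamma$ and $s$ as in the introduction.

For $0<\gamma\le1$ we have $b=\lceil p/k\rceil=(1+o(1))/s$ and $b=o(p)$. So (5) and (6) give $\Delta(p,k)\le(1+o(1))(p/(4s))^{1/4}$. For $\gamma>1$ we have $(s+1)/2<\gamma<(s+2)/2$, and (7) with $t=s$ gives the same bound.

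For the lower bound take $m=\lfloor p/\ln p\rfloor$ and $q=p-2m-1=(1-o(1))p$. Lemma 5 applies in regime (A) if $\gamma<1$, and in regime (B) with $t=s$ if $\gamma\ge1$. It gives $\sigma(q,k)^2\le(2+o(1))\sqrt{s/p}$. Since $1/m=o(\sqrt{s/p})$, Theorem 6 matches the upper bound.

For arbitrary $k\ge p\ge8$, take $q=\lceil p/2\rceil$ and $m=\lfloor p/8\rfloor$. By (10), $\sigma(q,k)^2+1/m=O(\sqrt{r/p})$, so Theorem 6 matches (8) up to a constant. For $p<8$ the bound $\Delta\ge1$ suffices. This completes the proof of the main result.

**Theorem 7.** *Let $\Delta(p,k)$ be the optimal worst-case distortion of $k$ arbitrary charts when each maximal nondominated face is assigned whole to one chart.*

1. *For fixed $0<\gamma\le1$ and $p\to\infty$,*
$$\Delta(p,\lfloor p^\gamma\rfloor)=(1+o(1))\,\frac{p^{1/2-\gamma/4}}{\sqrt2}.$$
2. *For a fixed integer $t\ge1$, fixed $\gamma$ with $(t+1)/2<\gamma<(t+2)/2$, and $p\to\infty$,*
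$$\Delta(p,\lfloor p^\gamma\rfloor)=(1+o(1))\Big(\frac p{4t}\Big)^{1/4}.$$
3. *For all $k\ge p\ge2$, $\Delta(p,k)$ lies between two absolute positive constants times $(p/r)^{1/4}$, where $r$ is the largest integer in $[1,p]$ with $(ep/r)^r\le ek$.*

*The upper bounds are attained by orthogonal projections whose directions do not depend on the MOLP.*

We have $r\le1+\ln k$, and $\Delta$ is nonincreasing in $k$. So for fixed $0<c\le1/4$, distortion $O(p^{1/4-c})$ requires $\exp(\Omega(p^{4c}))$ planes.

### 4.4 Cutting Faces

An orthogonal projection has the same distortion on every relatively open part of a facet, which is why it is natural to assign faces whole. If both the pieces and the maps are arbitrary, the proof of Theorem 6 does not apply. For that model we prove only a weaker bound.

Suppose $B=\lfloor p^{1/k}\rfloor\ge2$. Let $S_j$ be the set of nonnegative vectors with at least $j$ zero entries. Assume that $Z_1,\dots,Z_k$ cover a neighbourhood of $0$ in $S_1$ and have charts of distortion at most $D$. Charts extend to closures, so we may take these sets to be closed.

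Start at $z=0\in S_{B^k}$. Either $Z_k$ contains all points of $S_{B^{k-1}}$ near $z$, or we can move $z$ to a nearby point of $S_{B^{k-1}}\setminus Z_k$. In the second case the other $k-1$ sets cover $S_1$ near the new point, and we repeat. We end with an index $i$, a number $j=B^{i-1}$ and a point $z\in S_{Bj}$ such that $Z_i$ contains $S_j$ near $z$.

Extend the chart $f$ of $Z_i$ by Kirszbraun's theorem, and fix a set $T$ of $Bj$ zero coordinates of $z$. We argue as for the topological Radon theorem [2]. The Borsuk–Ulam theorem gives an arbitrarily short $v\ne0$ with $f(z+v^+)=f(z+v^-)$, where $v^\pm$ are its positive and negative parts. Replacing $v$ by $-v$ if necessary, $v^-$ vanishes on at least $j$ coordinates of $T$.

Let $w$ be the restriction of $v^+$ to its $j$ smallest entries in $T$, so that $\|w\|^2\le\|v\|^2/B$. The points $z+v^+-w$ and $z+v^-$ lie in $S_j$. Their squared distance is $\|v\|^2-\|w\|^2$, while their images are at most $\|w\|$ apart. Hence $D^2\ge B-1$.

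Finally, let $A$ in (4) consist of the normalized rows of $I+\eta\mathbf 1\mathbf 1^T$. This matrix maps $\partial K(A)$ onto $S_1$ and has condition number $1+\eta p$. Letting $\eta\to0$ gives the following.

**Theorem 8.** *If $1\le D<\sqrt{\lfloor p^{1/k}\rfloor-1}$, there is an MOLP with $p$ objectives whose nondominated set cannot be covered by $k$ sets of any shape that have charts of distortion at most $D$.*

## 5 Application

With $k=p$, the construction needs only subproblem (3) and the $p$ directions obtained by permuting $(1+\sqrt p,1,\dots,1)$. Each face is assigned according to the largest entry of its weight vector. Table 1 lists the guarantees from (6).

Table 1: Guaranteed distortion on each plane (rounded).

| $p$ | One plane [20] | Two planes | $p$ planes |
|---|---|---|---|
| 3 | 1.73 | 1.49 | 1.17 |
| 4 | 2.00 | 1.55 | 1.22 |
| 10 | 3.16 | 2.46 | 1.44 |
| 100 | 10.00 | 7.77 | 2.35 |

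The radiation therapy model in [20] has three objectives. There one plane allows distances to grow by about 73%, and three planes limit the growth on each plane to 17%. Points that come from different planes can still be close to each other where their faces meet.

## 6 Conclusion

When faces are assigned whole, $p$ fixed reference planes reduce the distortion $\sqrt p$ of the revised NBI method to $\sqrt{(1+\sqrt p)/2}$. This is asymptotically optimal even among nonlinear maps chosen for the given problem. Polynomially many further planes improve only the constant, and they do so in steps.

Two questions remain open. We have not determined the leading constant at the steps $\gamma=3/2,2,\dots$. For arbitrary charts on arbitrarily cut faces, a large gap remains between Theorem 8 and the upper bounds of Theorem 7.
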